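# Eigenvectors at the edge of spectrum of critical random band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the scaling limit of the extreme eigenvectors of complex Gaussian periodic band matrices when the size $N$ and the band width $b$ are in the critical relation $N\asymp b^{6/5}$. The limit depends on the band profile only through a diffusion constant. Each eigenvector has a random envelope $\rho$, and its components are Gaussian once the envelope is given. The mean joint density of eigenvalues and envelopes is an explicit, absolutely convergent Gaussian functional integral. The envelope is positive, is never flat, and has a second derivative with the regularity of Brownian motion. In particular, quantum unique ergodicity and the Porter–Thomas law both fail at this threshold.

## 1. Introduction

The edge of the spectrum of a random band matrix has its own scales. By summing graphs, Silvestrov [1] found that the semicircle edge is rounded over an energy interval $b^{-4/5}$, and he estimated the size of the states in this interval as $b^{6/5}$. The states beyond the edge are invisible in every order of $1/b$, and he left their nature open.

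Much has since been learned about the eigenvalues. Sodin [2] proved that the edge statistics change at $N\asymp b^{6/5}$. Liu and Zou [3,4] described the eigenvalue statistics at this threshold by series of diagrams. Fyodorov and Le Doussal [5] found a Painlevé I edge density for a multichannel Schrödinger operator and conjectured it for long band matrices.

For edge eigenvectors, Yang and Yin [6] proved delocalization and asymptotic flatness for Gaussian block band matrices with $b\ge N^{5/6+c}$. In the bulk the threshold is $N\asymp b^2$ instead [7–10]. For a critical one-dimensional Schrödinger operator, the bulk envelope is known to be the exponential of a Brownian motion with drift [11]. We know of no earlier description of the edge eigenvectors at the threshold, and our aim is to give one.

Consider a centered Gaussian Hermitian $N\times N$ matrix with
$$\mathbb E\,H_{ij}H_{kl}=S_{ij}\,\delta_{il}\delta_{jk},\tag{1}$$
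where $S$ is symmetric and stochastic. Put site $i$ at the point $x_i=i/N$ of $\mathbb T=\mathbb R/\mathbb Z$, and set $\varepsilon=N^{-1/3}$. Let $p_t$ be the heat kernel of $\partial^2$ on $\mathbb T$. We call a sequence of such ensembles *critical with diffusion constant* $D\in(0,\infty)$ if
$$\begin{aligned}&N(S^n)_{ij}\le C\big(1+(\varepsilon n)^{-1/2}\big)&&\text{for all }n\ge1,\\ &\max_{i,j}\big|N(S^n)_{ij}-p_{Dt}(x_i,x_j)\big|\to0&&\text{whenever }\varepsilon n\to t>0.\end{aligned}\tag{2}$$

The main example is the periodic ensemble of [1], with $S_{ij}\propto\sum_m f((i-j+mN)/b)$ and
$$b^2/(2N^{5/3})\to D .$$
Here $f$ is any even, Riemann integrable, exponentially decaying probability density of variance one. The Fourier eigenvalues of $S$, indexed by $|m|\le N/2$, then satisfy $1-\hat S_m\sim4\pi^2Dm^2\varepsilon$ for fixed $m$. They also satisfy $|\hat S_m|\le1-c\min(1,m^2\varepsilon)$ and $\sum_m\hat S_m^2\le CN/b$. Fourier inversion gives (2).

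Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues and $\psi_k$ the normalized eigenvectors. The quantities of interest are
$$s_k^N=N^{2/3}(\lambda_k-2),\qquad \mu_k^N=\sum_i|\psi_k(i)|^2\,\delta_{x_i}.$$

The answer involves a measure and a determinant. Let $\beta$ be a Brownian bridge on $[0,1]$ with variance parameter $1/(2D)$. Let $\rho>0$ be the ground state of $-D\partial^2+2\beta$ on $\mathbb T$, normalized by $\int\rho=1$. Denote the law of $\rho$ by $\mathbf W$, and put
$$\varphi=\frac{D\rho''}{2\rho},\qquad\text{so that}\qquad\varphi-\varphi(0)=\beta .\tag{3}$$

Next let $R=(1-D\partial^2)^{-1}$. Let $Y$ be the centered Gaussian field of Hermitian $2\times2$ matrices with $\mathbb E\,Y_{ab}(x)Y_{cd}(x')=\delta_{ad}\delta_{bc}R(x,x')$. Put $q=\frac12+iY$, and let $J$ be an independent standard normal variable. For $f=\sqrt\rho\,g\in H^2(\mathbb T;\mathbb C^2)$ define the quadratic form
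$$\mathcal L(f)=\int_{\mathbb T}\Big[\frac{D^2}{\rho^3}\big|(\rho^2g')'\big|^2+2D\rho\,g'^*(q-\varphi)g'+\frac{\sqrt{2D}\,J}{\|1/\rho\|_2}\,\mathrm{Im}(g^*g')\Big]dx .\tag{4}$$
Let $P$ be the orthogonal projection onto $\sqrt\rho\otimes\mathbb C^2$. We will see that $R(\mathcal L+P)R-1$ is of trace class on $L^2(\mathbb T;\mathbb C^2)$, and that
$$Z(s,\rho)=e^{1/12-s}\,\mathbb E\Big[\exp\Big(i\int\mathrm{tr}\big((\tfrac14-s)Y-\tfrac13Y^3\big)\Big)\det\big(R(\mathcal L+P)R\big)\Big]\tag{5}$$
is finite and nonnegative.

**Theorem.** *Let the complex Gaussian ensembles (1) be critical with diffusion constant $D$.*

*(i) The sequence $(s^N_k,\mu^N_k)_{k\ge1}$ converges in finite-dimensional distributions, with the weak topology on measures, to a sequence $(s_k,\rho_k\,dx)_{k\ge1}$. Its law depends only on $D$. Almost surely $s_1>s_2>\dots\to-\infty$.*

*(ii) For every measurable $F\ge0$,*
$$\mathbb E\sum_kF(s_k,\rho_k)=c_D\int_{\mathbb R}ds\int\mathbf W(d\rho)\,F(s,\rho)\,\frac{\exp\int(2s\varphi-\frac23\varphi^3)}{\|\rho\|_2^2\,\|1/\rho\|_2^3}\,Z(s,\rho),\tag{6}$$
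*where $c_D=\frac{8D^2}{\pi}\sinh^4\frac1{2\sqrt D}$. This measure is finite on bounded intervals of $s$.*

*(iii) Fix $k$, and take finitely many distinct sites $i_a=i_a(N)$ with $i_a/N\to\bar x_a$. Jointly with (i), the variables $N|\psi_k(i_a)|^2$ converge in law to $\rho_k(\bar x_a)\,\mathbf e_a$. The $\mathbf e_a$ are independent exponential variables of mean one, independent of the limit in (i).*

**Corollary.** *Almost surely every $\rho_k$ is strictly positive and nonconstant. It belongs to $C^{2,\alpha}$ for all $\alpha<\frac12$, but not to $C^{2,1/2}$. The function $\rho_k''/\rho_k$ has quadratic variation $2/D^3$ along dyadic partitions of $\mathbb T$. The limit law of $N|\psi_k(i)|^2$ is not exponential.*

Our method has two parts. Summation of graphs proves universality, but it gives the limit only through its moments. Universality then lets us compute in one convenient ensemble, a ring of weakly coupled GUE blocks. There we count eigenvectors by the Kac–Rice formula.

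Several tools are borrowed. The skeleton expansion goes back to [1]. We use it in the Chebyshev form of [2–4], with a local observable added to each trace. Weakly coupled blocks appear in [4] as the Skellam regime. Fyodorov [12] used a Kac–Rice approach for the joint density of an eigenvalue and its eigenvector in non-Hermitian ensembles. The dual integral for two characteristic polynomials is standard [13,14].

The paper is organized as follows. Section 2 sums the graphs for the local density of states. Section 3 gives an exact joint density for the block ensemble. Section 4 takes its edge limit with the number of blocks fixed, and Section 5 takes the continuum limit. Section 6 completes the proofs.

## 2. Diagrammatic technique

For $\tau>0$ put
$$T_\tau(\lambda)=\Big(\frac{2+\lambda}4\Big)^{p},\qquad p=2\lceil2\tau\varepsilon^{-2}\rceil .$$
Thus $T_\tau\ge0$ and $T_\tau(2+\varepsilon^2s)\to e^{\tau s}$. An *observable* is either $\mathrm{diag}(f(x_i))$ with $f$ continuous, or $N$ times the projection onto one of the sites $i_a$ in (iii). We call observables of the second kind *pinned*.

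**Lemma 1.** *For fixed $\tau_1,\dots,\tau_r>0$ and observables $f_1,\dots,f_r$, the moment $\mathbb E\prod_\alpha\mathrm{tr}\big(T_{\tau_\alpha}(H)f_\alpha\big)$ converges. The limit is the same for all critical sequences with the same $D$ and the same points $\bar x_a$. Moreover,*
$$\lim_{\tau\to0}\lim_{N\to\infty}\mathbb E\big(\tau^{3/2}\,\mathrm{tr}\,T_\tau(H)\big)^r=(4\pi)^{-r/2}.\tag{7}$$

*Proof.* Expand in Chebyshev polynomials of the second kind:
$$T_\tau(\lambda)=\sum_{n\ge0}\gamma_\tau(n)U_n(\lambda/2),\qquad\gamma_\tau(n)=4^{-p}\Big[\binom{2p}{p+n}-\binom{2p}{p+n+2}\Big].$$
By Stirling's formula, $N\gamma_\tau(0)\to(4\pi\tau^3)^{-1/2}$, and
$$\varepsilon^{-2}\gamma_\tau(n)\to\frac{t\,e^{-t^2/4\tau}}{\sqrt{4\pi\tau^3}}\quad(\varepsilon n\to t),\qquad0\le\gamma_\tau(n)\le\frac{C\varepsilon^2}{\tau}e^{-c(\varepsilon n)^2/\tau}.\tag{8}$$

*Skeletons.* By Wick's theorem, $\mathbb E\prod\mathrm{tr}(H^{n_\alpha}f_\alpha)$ is a sum over orientable gluings of $r$ polygons with $n_\alpha$ sides. Vertices carry matrix indices, edges carry $S$, and a root corner of polygon $\alpha$ carries $f_\alpha$.

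Gluing two consecutive sides that meet at a non-root corner gives the factor $\sum_jS_{ij}=1$. We have $U_n(\lambda/2)=\sum_k(-1)^k\binom{n-k}k\lambda^{n-2k}$, and the binomial coefficient counts the choices of $k$ disjoint pairs of such sides. By inclusion–exclusion, replacing $H^n$ by $U_n(H/2)$ removes exactly the gluings that contain such a pair.

Polygons with $n_\alpha=0$ give the convergent factors $\gamma_{\tau_\alpha}(0)\,\mathrm{tr}f_\alpha$. Set them aside, and let $r$ now count the other polygons.

Erase all vertices of degree two that have no root corner. This leaves a *skeleton*, in which every vertex without a root has degree at least three. Each edge $l$ of the skeleton has a length $k_l\ge1$. The contribution of a skeleton is
$$\sum_{(k_l)}\ \prod_\alpha\gamma_{\tau_\alpha}(n_\alpha)\sum_{\text{indices}}\ \prod_lS^{k_l}\prod_\alpha f_\alpha,\tag{9}$$
where $n_\alpha$ is the total length around face $\alpha$. In particular $\sum n_\alpha=2\sum k_l$.

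*Power counting.* Let the skeleton have $v$ vertices and $e$ edges. Let its $r'$ pinned roots lie at $v'$ vertices, whose indices are then fixed. By (2) and (8), expression (9) is $\varepsilon^\omega$ times a convergent Riemann sum in the variables $\varepsilon k_l$ and the free positions, where
$$\omega=2r+2e-3(v-v'+r').$$
The integrand is dominated by $C\prod_l(1+t_l^{-1/2})e^{-ct_l^2}$. The limit of the sum involves $S$ only through $p_{Dt}$.

We claim that $\omega\ge0$. A free vertex contributes to $\omega$ its degree, plus twice its number of roots, minus three. A pinned vertex contributes at least its degree minus its number of pinned roots. Both contributions are nonnegative. So each skeleton has a universal limit.

*Summation over skeletons.* Choose a spanning forest as follows. In a component with pinned vertices, take one tree for each pinned vertex. In any other component, take a single tree. Let $u\le r$ be the number of trees, and let $m=e-v+u$ be the number of remaining edges. Then $v=2m-\omega+O(1)$.

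For $z\ge1$, (8) gives $\gamma_\tau(n)\le C\tau^{-1}\varepsilon^2e^{C\tau z^2-z\varepsilon n}$. By (2), the sum over the length of an edge outside the forest is at most $C\varepsilon^2z^{-1/2}$. Since $S$ is stochastic, each forest edge contributes at most $(z\varepsilon)^{-1}$ after summation over its length and its outer index. Hence (9) is bounded in absolute value by
$$C^{m+1}\prod_\alpha\big(\tau_\alpha^{-1}e^{C\tau_\alpha z^2}\big)\;\varepsilon^\omega z^{-(v-u)-m/2}.\tag{10}$$
Take $z=\sqrt{m+1}$. Nonzero terms have $m\le C\varepsilon^{-2}$, so $z\varepsilon\le C$. Thus (10) is at most $C^{m+1}(m+1)^{-5m/4}$.

To count skeletons, we use the Harer–Zagier formula [15]. The number of gluings of one $2e$-gon with $e+1-2g$ vertices is
$$\frac{(2e)!}{(e+1)!\,(e-2g)!}\,[x^{2g}]\Big(\frac{x/2}{\tanh(x/2)}\Big)^{e+1}\le C^e e^{2g}.$$
Concatenating our $r$ polygons into one changes the number of vertices by less than $r$. Hence $2g\le m+O(1)$, while $e\le3m+O(1)$. There are therefore at most $C^{m+1}(m+1)^m$ skeletons with a given $m$. The series is dominated uniformly in $N$, which proves the first two assertions.

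For (7), take $\tau\le1$ and $z=\sqrt{(m+1)/\tau}$ in (10). Only $\omega=0$ survives as $N\to\infty$, and then $v=2m+2r-2u$. The summable bound acquires the factor $\tau^{5m/4-3u/2}$. No component is a tree, because a tree has one face and at least two leaves. So $m\ge u$, and the factor is at most $\tau^{-r/4}$. As $\tau\to0$, the term in which all $n_\alpha=0$ dominates, and it gives (7). ∎

## 3. Joint density of an eigenvalue and its eigenvector

Divide the sites into $L\ge3$ consecutive blocks of size $W$, so that $N=LW$. For functions on $\mathbb Z/L\mathbb Z$ write
$$\langle f\rangle=\frac1L\sum_jf_j,\qquad(\nabla f)_j=L(f_{j+1}-f_j),\qquad G=-D\nabla^*\nabla,\qquad\kappa=DL^2 .$$
Give the entries in block $(i,j)$ the variance $\mathsf S_{ij}/W$, where
$$\mathsf S=1+\varepsilon G .$$
Neighbouring blocks thus have the coupling $\varepsilon\kappa$. We take $W$ so large that $\mathsf S\ge\frac12$.

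The *envelope* of a unit vector $\psi$ is $\rho_j=L\|\psi|_{\text{block }j}\|^2$, so that $\langle\rho\rangle=1$.

Almost surely the spectrum is simple and the envelopes $\rho^{(k)}$ of all eigenvectors are positive. Indeed, an eigenvector vanishing on block $j$ is an eigenvector of the matrix with that block deleted. It is also annihilated by the independent couplings to block $j$. Almost surely this forces it to vanish on blocks $j\pm1$, and then everywhere, since the couplings are invertible.

For $\eta\in\{0,1\}$ define a measure $I^\eta_{W,L}$ by
$$\int F\,dI^\eta_{W,L}=\mathbb E\sum_kF(s^N_k,\rho^{(k)})\prod_{l\ne k}\Big(1+\frac{\eta^2}{(s^N_k-s^N_l)^2}\Big).\tag{11}$$
The case $\eta=0$ is the density we want. The case $\eta=1$ will control the number and spacing of the eigenvalues.

Put $E=2+\varepsilon^2s$ and
$$\varphi=\frac{G\rho}{2\rho},\qquad d=\frac{\mathsf S\rho}\rho=1+2\varepsilon\varphi,\qquad\mathcal A=E^2\,\mathbf 1^T(d+\mathsf S)^{-1}\mathbf 1+\sum_j\log d_j .$$
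Here vectors also denote diagonal matrices. The sum over spanning trees of the ring, with edge weights $\kappa\rho_j\rho_{j+1}$, is
$$\mathcal T=\kappa^{L-1}L\,\nu^2\prod_j\rho_j^2,\qquad\text{where }\nu^2=\big\langle(\rho_j\rho_{j+1})^{-1}\big\rangle .$$

Separate the first coordinate of each block from the others:
$$H=\begin{pmatrix}h&V^*\\V&H'\end{pmatrix}.$$
The matrix $h$ is $L\times L$. Let $V_j$ consist of the $W-1$ rows of $V$ in block $j$.

Let $Q_j$ be centered Gaussian Hermitian $2\times2$ matrices, independent of $H$, with $\mathbb E(Q_i)_{ab}(Q_j)_{cd}=\delta_{ad}\delta_{bc}\mathsf S_{ij}/W$. Finally, put
$$\sigma=\mathrm{diag}(1,-1),\qquad\mathbf E=E+i\eta\varepsilon^2\sigma,\qquad X_j=\mathbf E+iQ_j.$$

**Lemma 2.** *With respect to $ds\,d\rho_1\cdots d\rho_{L-1}$, the measure $I^\eta_{W,L}$ has density*
$$\frac{\varepsilon^2\,W^{N-1/2}}{\sqrt\pi\,\Gamma(W)^L}\,\frac{e^{-W\mathcal A}\prod_jd_j}{\sqrt{\varepsilon^{L-1}\mathcal T\det(d+\mathsf S)}}\ \mathbb E\Big[\prod_j(\det X_j)^{W-1}\,{\det}_\perp\Big(\mathbf E-h-\sum_jV_j^*V_j\otimes X_j^{-1}\Big)\Big].\tag{12}$$
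*The expectation is conditional on $h\sqrt\rho=E\sqrt\rho$ and $V\sqrt\rho=0$. The determinant $\det_\perp$ is taken on $(\sqrt\rho)^\perp\otimes\mathbb C^2$.*

*Proof.* Eigenpairs are the zeros of $(H-E)\psi$, where $(E,\psi)\in\mathbb R\times\mathbb{CP}^{N-1}$. This vector lies in the real space $\mathbb R\psi\oplus\psi^\perp$. At a zero, the absolute Jacobian is $\det(E-H|_{\psi^\perp})^2$. The weight in (11) turns it into $|\det(E+i\eta\varepsilon^2-H|_{\psi^\perp})|^2$.

By the Kac–Rice formula [16, Ch. 6], the weighted density of zeros is the density of $H\psi$ at $E\psi$, times the conditional mean of this quantity. By invariance under $U(W)^L$, we may take $\psi$ to have the entry $r_j=\sqrt{\rho_j/L}$ in the first coordinate of block $j$, and zeros elsewhere.

The Fubini–Study volume projects to
$$\pi^{N-1}\Gamma(W)^{-L}\prod_jr_j^{2(W-1)}\prod_{j<L}d(r_j^2).$$
The density of $Vr$ at zero is $\prod_j(\pi r_j^2d_j/W)^{-(W-1)}$.

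The real and imaginary parts of $hr$ are independent, with covariance matrices $r(d+\mathsf S)r/2W$ and $r(d-\mathsf S)r/2W$. The first is positive definite, and the second has kernel $\mathbb Rr$. By the matrix-tree theorem, the product of the nonzero eigenvalues of $r(d-\mathsf S)r$ is $(\varepsilon/L^2)^{L-1}\mathcal T/\prod r_j^2$. So the density of $hr$ at $Er$ is
$$\Big(\frac W\pi\Big)^{L-1/2}\,\frac{L^{L-1}\exp\big(-WE^2\,\mathbf 1^T(d+\mathsf S)^{-1}\mathbf 1\big)}{\sqrt{\varepsilon^{L-1}\mathcal T\det(d+\mathsf S)}} .$$
These three factors, with $dE=\varepsilon^2ds$, give the prefactor in (12).

The conditioning does not affect $H'$. Write the two determinants as Berezin integrals over variables $\chi^1,\chi^2$. Averaging over $H'$ produces
$$\exp\Big(-\frac1{2W}\sum_{i,j}\mathsf S_{ij}\,\mathrm{tr}\,\Lambda_i\Lambda_j\Big),\qquad\Lambda_j^{ab}=\sum_{n=2}^W\bar\chi^a_{jn}\chi^b_{jn}.$$
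The same factor results if $-H'$ is replaced by $\bigoplus_j1_{W-1}\otimes iQ_j$ and we average over $Q$. A Schur complement then gives the bracket in (12). This derivation also shows that the bracket is a polynomial in $Q$. ∎

## 4. The edge of spectrum for a finite lattice

We now let $W\to\infty$ with $L$ fixed. First we define lattice versions of (4) and (5).

In this section and the next, $R=(1-G)^{-1}$ on the lattice, and $Y$ has covariance $\delta_{ad}\delta_{bc}LR_{ij}$. As before, $q=\frac12+iY$ and $P$ projects onto $\sqrt\rho\otimes\mathbb C^2$. Let $J,J_1,\dots,J_L$ be independent standard normal variables. Put $\theta_j=\frac12\log(\rho_{j+1}/\rho_j)$ and
$$A=\rho^{-1/2}(G-2\varphi)\rho^{1/2},\qquad(\nabla_\rho f)_j=L\big(e^{-\theta_j/2}f_{j+1}-e^{\theta_j/2}f_j\big),$$
$$\mathsf c_j=De^{\theta_j}(q_j-\varphi_j)+De^{-\theta_j}(q_{j+1}-\varphi_{j+1})+\sqrt{D/(2L)}\,J_j .$$
With the inner product $\langle f^*f\rangle$, define
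$$\mathcal L_L(f)=\Big\langle|Af|^2+(\nabla_\rho f)^*\,\mathsf c\,\nabla_\rho f+\frac{\sqrt{2D}\,J}{\nu\sqrt{\rho_j\rho_{j+1}}}\,\mathrm{Im}(f^*\nabla f)\Big\rangle,\tag{13}$$
$$1+K_L=R\big(\mathcal L_L+P+i\eta\sigma(1-P)\big)R,$$
$$Z^\eta_L(s,\rho)=e^{1/12-s}\,\mathbb E\Big[\exp\Big\langle\mathrm{tr}\big(i(\tfrac14-s)Y-\tfrac i3Y^3+\eta\sigma Y\big)\Big\rangle\det(1+K_L)\Big].$$
Finally, let $\Phi(q)=\langle\frac13q^3-sq-\frac12qGq\rangle$.

**Lemma 3.** *As $W\to\infty$, the measure $I^\eta_{W,L}$ converges in total variation, on bounded intervals of $s$, to the measure $I_L^\eta$ with density*
$$(L/\pi)^{1/2}(4\pi L)^{-L/2}\det(1-G)^2\ \mathcal T^{-1/2}\,e^{-2\Phi(\varphi)}\,Z^\eta_L(s,\rho).\tag{14}$$

*Proof.* We prove pointwise convergence of (12), together with an integrable bound. Constants may depend on $L$.

*The exponent.* Expand $d+\mathsf S=2+\varepsilon(2\varphi+G)$ in powers of $\varepsilon$, using $G\mathbf 1=0$. The terms $\varepsilon\varphi$ and $\varepsilon^2\varphi^2$ cancel against those of $\sum\log d_j$. This leaves
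$$W\mathcal A=N(2+2\varepsilon^2s)+2\Phi(\varphi)+o(1).\tag{15}$$

For a global bound, insert $\zeta=d^{-1/2}$ into
$$E^2\,\mathbf 1^T(d+\mathsf S)^{-1}\mathbf 1\ge2E\sum_j\zeta_j-\zeta^T(d+\mathsf S)\zeta .$$
Since $\mathsf S\le1$, we obtain
$$W\mathcal A-N(2+2\varepsilon^2s)\ge2W\sum_j\Big[\sum_{n\ge3}\frac{(1-\zeta_j)^n}n-\varepsilon^2s(1-\zeta_j)\Big].$$
We always have $\varphi_j\ge-\kappa$. If $\varepsilon\varphi_j\le1$, the $j$th term on the right is at least $c|\varphi_j|^3-C$. Otherwise it is at least $cW\log(1+2\varepsilon\varphi_j)$.

Ratios of neighbouring values of $\rho$ are bounded by $C(1+\|\varphi\|_\infty)$, so $1/\min\rho\le C(1+\|\varphi\|_\infty)^L$. Thus, for every $n$ and all large $W$,
$$e^{-W\mathcal A+N(2+2\varepsilon^2s)}\le C_n(\min\rho)^n.\tag{16}$$

*The integral over $Q$.* Since the bracket is a polynomial, we may shift the contour to $X_j=1+\varepsilon q_j$, where $q_j=\frac12+iY_j$ and $Y_j$ is Hermitian. The exponent becomes
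$$\begin{aligned}&\frac W2\sum_{i,j}(\mathsf S^{-1})_{ij}\,\mathrm{tr}(X_i-\mathbf E)(X_j-\mathbf E)+W\sum_j\mathrm{tr}\log X_j\\&\qquad=N(1+2\varepsilon^2s)+\mathrm{tr}\,\Phi(q)+\eta\langle\mathrm{tr}\,\sigma Y\rangle+o(1).\end{aligned}\tag{17}$$
Use $\mathsf S^{-1}\ge1$, and apply $\log(1+x)\le x$ to each eigenvalue of $Y_j$. This shows that the real part of the left side is at most $N(1+2\varepsilon^2s)+C-c\sum\mathrm{tr}\,Y_j^2$.

*The remaining determinant.* Write $f=\sqrt\rho\,g$ and $B_i(f)=\kappa\sum_{j=i\pm1}\rho_j|g_j-g_i|^2$. Gaussian regression gives the conditional mean of $h$:
$$\bar h_{ij}=\mathsf S_{ij}\Big(y_i\frac{r_j}{r_i}+y_j\frac{r_i}{r_j}\Big),\qquad y=E(d+\mathsf S)^{-1}\mathbf 1=1-\varepsilon\varphi+O(\varepsilon^2).$$
Since $\bar hr=Er$, we have $f^*(E-\bar h)f=\varepsilon\sum_iy_iB_i(f)$.

After conditioning, the rows of $V_i$ are still independent and identically distributed, and
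$$\mathbb E\,|V_if|^2=(1-W^{-1})\big(\varepsilon B_i(f)-\varepsilon^2|(Af)_i|^2/d_i\big).$$
So the fluctuation of $V_i^*V_i$ is of order $\varepsilon W^{-1/2}=o(\varepsilon^2)$.

The matrix $\Omega=\varepsilon^{-2}(h-\bar h)$ satisfies $\Omega r=0$. This fixes its diagonal, and it forces $r_jr_{j+1}\,\mathrm{Im}\,\Omega_{j,j+1}$ to be independent of $j$. Subject to these constraints, its density is proportional to
$$\exp\Big(-\frac1{\kappa L}\sum_j|\Omega_{j,j+1}|^2-\frac{\varepsilon}{2L}\sum_j\frac{\Omega_{jj}^2}{\mathsf S_{jj}}\Big).$$
In the limit, therefore,
$$\Omega_{j,j+1}=\sqrt{\kappa L/2}\,J_j+\frac{i\sqrt{\kappa/2}\,J}{\nu\sqrt{\rho_j\rho_{j+1}}}.$$

Since $X_i^{-1}=1-\varepsilon q_iX_i^{-1}$, the terms of order $\varepsilon$ cancel. In law,
$$\varepsilon^{-2}\Big(E-h-\sum_iV_i^*V_i\otimes X_i^{-1}\Big)\longrightarrow A^*A+\sum_iB_i\otimes(q_i-\varphi_i)-\Omega=\mathcal L_L .\tag{18}$$
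The last equality follows by grouping the terms by edges of the ring. Since $P\mathcal L_L=\mathcal L_LP=0$, we have
$${\det}_\perp(\mathcal L_L+i\eta\sigma)=\det(1-G)^4\det(1+K_L).$$

We also have $\|X_i^{-1}\|\le1$ and $\|y-\mathbf 1\|\le C\varepsilon(1+\|\varphi\|)$. So the same formulas bound every moment of the left side of (18) by a polynomial in $\|Y\|$ and $1/\min\rho$, uniformly in $W$. Together with (16) and the bound after (17), this justifies dominated convergence.

*Constants.* Stirling's formula gives $W^N\Gamma(W)^{-L}\sim e^N(W/2\pi)^{L/2}$. The factor $e^N$ cancels the terms proportional to $N$ in (15) and (17). The other factors are:

- $2^{-L/2}$, from $\det(d+\mathsf S)^{-1/2}$;
- $(W/2\pi)^{2L}\varepsilon^{4L}$, from the Gaussian measure of $Q$ written in the variables $Y$;
- $\varepsilon^{4(L-1)}$, from $\det_\perp$;
- $(2\pi L)^{2L}\det(1-G)^{-2}$, from normalizing the Gaussian part of $e^{\mathrm{tr}\,\Phi(q)}$.

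With $W=\varepsilon^{-3}/L$, all powers of $\varepsilon$ cancel and (14) results. ∎

Since (14) is a pointwise limit of nonnegative densities, $Z_L^\eta\ge0$.

## 5. The continuum limit

### 5.1. Change of variables

By the Perron–Frobenius theorem, the map from $\rho$ to $\beta_j=\varphi_j-\varphi_L$, $j<L$, is a bijection onto $\mathbb R^{L-1}$. Its inverse takes $\beta$ to the ground state of $2\beta-G$.

We have $2\,d\varphi=\rho^{-1}(G-2\varphi)\rho\ d\log\rho$. By the matrix-tree theorem, the product of the nonzero eigenvalues of $2\varphi-G$ is $\kappa^{L-1}L^2\nu^2\langle\rho^2\rangle$. Also
$$\prod_{j<L}d\rho_j=L^{-1}\prod_j\rho_j\prod_{j<L}d\log(\rho_j/\rho_L).$$
Hence
$$\mathcal T^{-1/2}\prod_{j<L}d\rho_j=\frac{2^{L-1}\kappa^{-3(L-1)/2}L^{-7/2}}{\nu^3\langle\rho^2\rangle}\prod_{j<L}d\beta_j .$$

The Gaussian factor $e^{-D\langle|\nabla\beta|^2\rangle}$ of $e^{-2\Phi(\varphi)}$ has integral $(\pi/(DL))^{(L-1)/2}L^{-1/2}$. After normalization, it is the law of the Brownian bridge of Section 1 sampled at the points $j/L$. So (14) becomes
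$$\int F\,dI^\eta_L=\frac{D^2}{2\pi}\Big(\frac{\det(1-G)}{\kappa^L}\Big)^2\int ds\ \mathbb E_\beta\Big[F(s,\rho)\,\frac{e^{\langle2s\varphi-\frac23\varphi^3\rangle}}{\langle\rho^2\rangle\,\nu^3}\,Z_L^\eta(s,\rho)\Big].\tag{19}$$

We have $\kappa^{-L}\det(1-G)\to4\sinh^2(1/(2\sqrt D))$, so the prefactor tends to $c_D$. By Jensen's inequality, $\langle\rho^2\rangle\ge1$ and $\nu\ge1$. It remains to control $Z_L^\eta$ and the cubic weight.

Put $M=1+\|\varphi\|_\infty$, and identify lattice functions with their linear interpolations. From now on constants are independent of $L$, and $s$ stays in a bounded set.

### 5.2. The determinant

**Lemma 4.** *We have $Z_L^\eta(s,\rho)\le e^{CM^2}$. For each fixed continuous periodic $\beta$, the lattice functions $\rho$ and $\varphi$ converge uniformly to those in (3), and $Z_L^0\to Z$.*

*Proof.* The ratios $t_j=\rho_{j+1}/\rho_j$ satisfy
$$t_j+t_{j-1}^{-1}=2+2\varphi_j/\kappa.\tag{20}$$
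Apply this at the largest $t_j$, and one step after the smallest. It gives $t_j+t_j^{-1}-2\le2M/\kappa$ for every $j$. Put $w_j=L\sinh\theta_j$. Then
$$|w|\le C\sqrt M,\qquad e^{|\theta|}\le C\sqrt M,\qquad|\nabla w|\le CM.\tag{21}$$
If $M\le L^2$, the last bound follows from $L^2(t_j-t_{j-1})=2\varphi_j/D-4w_{j-1}^2$. If $M>L^2$, it follows from the first bound. Since $\log\rho$ has Lipschitz constant at most $C\sqrt M$, we also have $\nu^{-1}(\rho_j\rho_{j+1})^{-1/2}\le CM^{1/4}$.

For fixed $\beta$ we have $M\le1+2\|\beta\|_\infty$. By (21), the functions $\rho$ and $\nabla\rho$ have uniformly convergent subsequences. Any limit is a positive eigenfunction of $-D\partial^2+2\beta$, so it is the ground state. Hence $\rho$, $\varphi$ and $w$ converge uniformly. By (20), so does $\nabla w$.

Split $A$ into its symmetric and antisymmetric parts:
$$A=(G+A_0)+A_1,\qquad A_1=D(w\nabla-\nabla^*w).$$
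The matrix $A_0$ has diagonal $-2\varphi$ and off-diagonal entries $\kappa(\cosh\theta_j-1)$, so $\|A_0\|\le CM$.

In $A^*A-(1-G)^2$, the only term containing three difference operators is $[G,A_1]$. But $G$ commutes with $\nabla$ and $\nabla^*$, and
$$[G,w]=D\big((\nabla w)\nabla-\nabla^*(\nabla w)\big),$$
where $(\nabla w)$ denotes multiplication by that function. So this term is of second order as well.

It follows that $K_L$ is a sum of boundedly many terms $R\,\mathsf D_1\,a\,\mathsf D_2\,R$. Here $\mathsf D_1$ and $\mathsf D_2$ together contain at most two factors $\nabla$ or $\nabla^*$. The operator $a$ is built from multiplications, unit shifts and $P$. By (21),
$$\|a\|\le CM^3\,\Xi,\qquad\Xi=1+\|Y\|_\infty+|J|+L^{-1/2}\max_j|J_j| .$$

If $\mathsf D$ contains $m$ difference operators, the $n$th singular value of $\mathsf DR$ is at most $Cn^{m-2}$. So the $n$th singular value of $K_L$ is at most $CM^3\Xi/n^2$. For every $\delta>0$, therefore,
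$$|\det(1+K_L)|\le\prod_{n\ge1}\Big(1+\frac{CM^3\Xi}{n^2}\Big)\le e^{CM^{3/2}\Xi^{1/2}}\le e^{C_\delta M^2+\delta\Xi^2}.\tag{22}$$
The field $Y$ has bounded variance, and its increments have variance at most $C|x-x'|$. So $\Xi$ is sub-Gaussian uniformly in $L$. This proves the bound on $Z_L^\eta$, and it gives uniform integrability for fixed $\beta$.

The lattice field $Y$ converges in law in $C(\mathbb T)$ to the continuum field. Couple them so that the convergence is almost sure, and so that $L^{-1/2}\max|J_j|\to0$.

Embed the lattice functions in $L^2(\mathbb T)$ by their Fourier modes. Then $R$ converges in trace norm and $\nabla R$ in Hilbert–Schmidt norm. The operators $a$ and the second differences of $R$ converge strongly, together with their adjoints. Hence $K_L$ converges in trace norm.

For $\eta=0$ the limit is $R(\mathcal L+P)R-1$, because (13) converges to (4) on trigonometric polynomials. The Fredholm determinant is continuous in trace norm, so $Z_L^0\to Z$. ∎

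### 5.3. The cubic weight

The weight $e^{-\frac23\langle\varphi^3\rangle}$ is not integrable against an unconstrained Gaussian field. Here, however, $\rho$ is a ground state, so $2\varphi-G\ge0$. This restricts the negative values of $\varphi$.

**Lemma 5.** *For all sufficiently large $m$, uniformly in $L$,*
$$\mathbb E_\beta\big[e^{-\frac23\langle\varphi^3\rangle};\ m/2<M\le m\big]\le e^{-cm^{5/2}}.$$

*Proof.* Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ contains the Fourier modes with $|n|\le m^2$. Put $\mathcal E=D\langle|\nabla\varphi_0|^2\rangle$ and $\Delta=\|\varphi_1\|_\infty$. These two variables do not involve the constant mode, and they are independent.

Test the inequality $2\varphi-G\ge0$ on $f=\max(-\varphi_0,0)$. This gives
$$2\langle f^3\rangle\le\mathcal E+2\langle|\varphi_1|\varphi_0^2\rangle .$$
Since $-\varphi_0^3=2f^3-|\varphi_0|^3$, Young's inequality yields
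$$-\tfrac23\langle\varphi^3\rangle\le\tfrac23\mathcal E-\tfrac13\langle|\varphi_0|^3\rangle+C\langle|\varphi_1|^3\rangle .$$
On the event in question, $\langle\varphi_1^2\rangle\le\langle\varphi^2\rangle\le m^2$. Hence $\langle|\varphi_1|^3\rangle\le m\Delta^2$.

Summing the increments of $|\varphi_0|^{5/2}$ and using Cauchy–Schwarz gives
$$\|\varphi_0\|_\infty^{5/2}\le C\big(1+\mathcal E+\langle|\varphi_0|^3\rangle\big).$$
Also, either $\Delta\ge m/4$ or $\|\varphi_0\|_\infty\ge m/4-1$. In both cases
$$-\tfrac23\langle\varphi^3\rangle\le C-cm^{5/2}+\tfrac56\mathcal E+Cm\Delta^2 .\tag{23}$$

The variable $2\mathcal E$ is $\chi^2$ with at most $2m^2$ degrees of freedom, so $\mathbb Ee^{5\mathcal E/6}\le6^{m^2}$. The field $\varphi_1$ has pointwise variance at most $C/m^2$, and $\mathbb E\Delta\le C$. Gaussian concentration gives $\mathbb Ee^{cm^2\Delta^2}\le e^{Cm^2}$. For large $m$, (23) now bounds the expectation by $e^{Cm^2-cm^{5/2}}$. ∎

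Sum Lemma 5 over dyadic $m$ and use the bound of Lemma 4. This shows that the integrand in (19) is uniformly integrable. On every bounded interval of $s$ we conclude:
$$I_L^0\ \text{converges weakly on }\mathbb R\times C(\mathbb T)\text{ to the measure in (6)},\tag{24}$$
$$\text{the mass of }I_L^1\text{ is bounded uniformly in }L.\tag{25}$$

## 6. Eigenvectors for a general profile

*A reference sequence.* Choose $W=W_L\to\infty$ so fast that $I^\eta_{W_L,L}$ and $I_L^\eta$ differ by at most $1/L$ in total variation on $|s|\le L$, for both values of $\eta$. For sites in blocks $i$ and $j$, the entry of $NS^n$ is
$$\sum_{-L/2<m\le L/2}\big(1-4\varepsilon\kappa\sin^2(\pi m/L)\big)^n\,e^{2\pi\mathrm i\,m(i-j)/L}.$$
Hence (2) holds, and these ensembles form a critical sequence with constant $D$. In this sequence choose distinct sites converging to the given points $\bar x_a$.

*Limit points.* Now take any critical sequence. By Lemma 1, $s_1^N$ is tight from above, and the number of $s_k^N$ above any fixed level has bounded moments of all orders.

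Pass to a subsequence along which all $s_k^N$, $\mu_k^N$ and $N|\psi_k(i_a)|^2$ converge jointly in law. Call the limits $s_k$, $\mu_k$ and $z_{k,a}$, allowing infinite values for now. Summing over $k$ with $s_k>-\infty$, put
$$\xi=\sum_k\delta_{s_k}\otimes\mu_k,\qquad\xi_a=\sum_kz_{k,a}\,\delta_{s_k}.$$

The symmetry $H\mapsto-H$ shows that all eigenvalues exceed $-5$ with probability tending to one. For $-5\le\lambda\le2-t\varepsilon^2$ and large $N$, we have $T_\tau(\lambda)\le Ce^{-\tau t/2}T_{\tau/2}(\lambda)$. So the eigenvalues far below the edge contribute negligibly to the traces in Lemma 1.

These traces therefore converge in law to $\int e^{\tau s}f\,d\xi$ and $\int e^{\tau s}d\xi_a$. Their moments converge too, because higher moments are bounded. By uniqueness of Laplace transforms, all limit points of all critical sequences with constant $D$ have the same joint moment measures of $(\xi,(\xi_a))$.

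By (7), $\tau^{3/2}\sum_ke^{\tau s_k}$ tends in $L^2$ to a positive constant as $\tau\to0$. Hence every $s_k$ is finite.

*Proof of (i) and (ii).* Consider a limit point of the reference sequence. If an interval of length one contains $n$ eigenvalues, they contribute at least $n2^{n-1}$ to the weighted count (11) with $\eta=1$. By (25) and Fatou's lemma, the number of $s_k$ in a bounded interval has a finite exponential moment.

Thus $\int g\,d\xi$ is determined by its moments for every compactly supported continuous $g$. It follows that $\xi$ has the same law for all limit points of all critical sequences with constant $D$.

The product in (11) also dominates $\sum_{l\ne k}(s_k^N-s_l^N)^{-2}$. For the reference sequence, the probability of two points in a fixed bounded interval at distance less than $\delta$ is therefore at most $C\delta^2$. So the limit points $s_k$ are distinct, and $\xi$ determines the sequence $(s_k,\mu_k)$.

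For the reference sequence, $\mu_k^N$ is within transport distance $O(1/L)$ of $\rho^{(k)}dx$. By (24), these envelopes are tight in $C(\mathbb T)$. They therefore converge in law in that space, jointly with the eigenvalues, to densities $\rho_k$ of $\mu_k$. The eigenvalue counts are uniformly integrable, so (24) gives (6). This proves (i) and (ii).

*Proof of (iii).* In the reference sequence, condition on all eigenvalues and all envelopes. By invariance under $U(W)^L$, the blocks of $\psi_k$ are then independent and uniform on their spheres. Since $W\to\infty$, (iii) holds for this sequence. In particular, given $\xi$, each $\int g\,d\xi_a$ with $g$ compactly supported has a finite conditional exponential moment.

Polynomials in the variables $\int g\,d\xi$ are dense in $L^2$ of the law of $\xi$, because these variables have exponential moments. So the universal joint moments determine the conditional moments of $(\xi_a)$ given $\xi$. By the preceding paragraph, these conditional moments determine the conditional law. Hence (iii) holds for every critical sequence. ∎

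*Proof of the Corollary.* By (6), the law of each $\rho_k$ is absolutely continuous with respect to $\mathbf W$. Under $\mathbf W$, the function $\rho''/\rho$ is a constant plus $2\beta/D$. This gives all the assertions about $\rho_k$.

By (iii), the limiting tail probability of $N|\psi_k(i)|^2$ at level $t$ is $\mathbb Ee^{-t/\rho_k(\bar x)}$. It is exponential only if $\rho_k(\bar x)$ is deterministic. The limit law is invariant under rotations of $\mathbb T$, since it arises from translation invariant profiles. So $\rho_k$ would then be constant, which we have excluded. ∎

## 7. Conclusions

At $N\asymp b^{6/5}$, the length scale identified in [1], the edge eigenvectors of complex Gaussian band matrices cease to be flat. Each envelope is the zero-energy ground state of $-D\partial^2+2\varphi$, where the potential $\varphi$ is locally Brownian. These envelopes are two derivatives smoother than the bulk envelopes found in [11].

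The trivalent skeletons of the expansion in $1/b$ are the graphs of a cubic action, which is unbounded below. Formula (6) contains a cubic action too, but it converges, because the envelope is positive and so must be a ground state. Integrating (6) over $\rho$ gives the critical density of states on the ring at every value of $s$, including the region beyond the semicircle edge.

The proof uses the complex symmetry class, in which the Kac–Rice Jacobian is a polynomial. For real symmetric matrices it is the absolute value of a determinant. That case, non-Gaussian entries, and the regime $N\gg b^{6/5}$ are not treated here.
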